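# A sharp threshold for certifying Bayesian model uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A short list of models, or of regions of models, summarizes a posterior only if little mass lies outside it. We ask when this can be certified in polynomial time by a procedure whose claims are valid on every data set. The setting is Gaussian spike-and-slab regression with $n$ observations, $p\sim\kappa n$ predictors in correlated groups, and prior inclusion odds $n^{-a}$. We identify a threshold at $\kappa_*=(4a+1)/(4a+2)$, which is $5/6$ for odds $1/n$. Below it, a deterministic polynomial-time algorithm certifies the normalizing constant and the probabilities of all sets of models, and returns a regional summary of nearly minimum size. It needs no minimum signal strength and no bound on within-group collinearity. Above the threshold, almost all posterior mass can be moved to large models without detection by polynomials of degree $n^{\vartheta}$, for an explicit range of $\vartheta>0$. The threshold is unconditional for low-degree polynomial certificates. It extends to all polynomial-time procedures under a planted-vector hypothesis. The posterior remains easy to approximate on both sides of the threshold, so the difficulty lies in certification alone.

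## 1 Introduction

Stochastic search reports the models it has visited and says little about those it has missed. Li, Nguyen and Lu (2026) address this with Adaptive Regional Selection (ARS). Their method returns a union $A$ of interpretable regions together with a guarantee

$$\Pi(A)\ge1-\epsilon, \tag{P}$$

where $\Pi$ is the posterior on models. The guarantee is conditional on the observed data. It does not assume that the regression model is correct or that a chain has mixed. Their regression experiments reach 24 predictors, and they leave larger problems open. We determine how far any efficient method can carry a guarantee of this kind.

One might expect certification to be easy whenever $p/n$ is bounded below one, because a Gaussian design is then well conditioned. It fails earlier, at

$$\kappa_*=\frac{4a+1}{4a+2}.$$

Three quantities explain this value. Including a predictor costs $(a+\frac12)\log n$ in log posterior weight. About $n^{3/4}$ irrelevant predictors each gain $\frac14\log n$ through chance correlation with the noise. A much smaller set of further predictors could cancel part of their variance and multiply this gain by $1/(1-\kappa)$. In Gaussian data no such set exists, but a certificate has to exclude it. We show that $n^{3/4}$ is the size at which efficient exclusion stops being possible. The threshold solves $1/\{4(1-\kappa)\}=a+\frac12$.

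The paper makes three contributions.

1. *Certification below the threshold.* A product of one-group posteriors comes with computable checks that bound its total-variation error on every data set. The checks pass with high probability when $\kappa<\kappa_*$ (Theorem 1). This solves (P) with nearly the fewest regions, in time polynomial in the sizes of the input and output (Corollary 2).
2. *A matching barrier.* For $\kappa>\kappa_*$, a random rotation of some design columns moves the posterior to models with more than $n^{3/4}$ active groups. Low-degree polynomials cannot detect the rotation (Theorem 3). This gives an unconditional sharp threshold for polynomial certificates (Corollary 4) and a conditional one for all efficient procedures (Corollary 5).
3. *A separation between computing and certifying.* The product approximation is accurate for every $\kappa$. Above $\kappa_*$ it is the correct answer on typical data, although it cannot be certified.

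### 1.1 Related work

Papaspiliopoulos and Rossell (2017) compute the posterior exactly for block-orthogonal designs. Li, Nguyen and Lu (2026) treat general designs through product proposals and Gaussian envelopes. Our approximation is close to their proposal, and our envelope also bounds determinants and quadratic forms group by group. Their validity theorem has no accompanying polynomial running-time bound. Mirsohi, Gorgi and Zakeri (2026) certify that a Monte Carlo estimate of the normalizing constant is too small. Statement (P) needs the opposite bound.

Polynomial-time samplers are given by Yang, Wainwright and Jordan (2016), Montanari and Wu (2024), and Kumar, Sarkar, Tian and Zhu (2025, 2026). The last of these handles sparsity up to about $n^{2/3}$, which is more than we allow. These results rely on conditions on the design or on how the data were generated, as do the distributional approximations of Castillo, Schmidt-Hieber and van der Vaart (2015). Our error bound is computed from the data and needs no such condition for its validity.

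Bhatnagar, Bogdanov and Mossel (2011) prove worst-case hardness of convergence diagnosis. Average-case hardness is known, conditionally or for low-degree tests, for certifying restricted isometry (Wang, Berthet and Plan, 2016; Ding et al., 2021) and well-spreadness (Chen and d'Orsi, 2022). Buhai, Ding and Tiegel (2024) connect it to sparse regression. Those arguments plant an approximately sparse vector in a kernel or subspace. We know of no earlier threshold for certifying posterior mass.

We borrow three ideas. Proving hardness of certification by an undetectable rotation follows Bandeira, Kunisky and Wein (2020). The boundary for hiding a sparse vector in a subspace is due to Mao and Wein (2021). The matching certificate for sparse singular values is due to Diakonikolas, Hopkins, Pensia and Tiegel (2024). Appendix B gives a short proof of the case we need, using their Schatten-norm method.

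### 1.2 Organization of the paper

Section 2 defines the problem. Section 3 gives the algorithm and its guarantees, Section 4 the barrier, and Section 5 a discussion. Appendices A and B contain the proofs.

## 2 Posterior target and certificates

### 2.1 Models and regions

The predictors form groups $G_1,\dots,G_H$ of size at most a fixed $m$. The noise variance is one, the slab is $N(0,\tau^2)$, and the prior inclusion odds are $\omega=n^{-a}$. Both $\tau>0$ and $a>0$ are fixed. A support $\gamma\subseteq\{1,\dots,p\}$ has weight

$$s(\gamma)=\omega^{|\gamma|}\det(I+\tau^2X_\gamma^\top X_\gamma)^{-1/2}\exp\Big\{-\tfrac12\min_\beta\big(\|y-X_\gamma\beta\|^2+\|\beta\|^2/\tau^2\big)\Big\}. \tag{1}$$

Write $Z(E)=\sum_{\gamma\in E}s(\gamma)$, let $Z$ be the total weight, and put $\Pi(E)=Z(E)/Z$. Let $S=S(\gamma)$ be the set of groups that $\gamma$ meets, called the active groups.

A *region* specifies whether zero, one, or at least two predictors are selected in each group. Let $C^*_\epsilon$ be the least number of regions whose union satisfies (P). With $m=1$, regions are individual models.

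Each group comes with a supplied positive definite correlation matrix $\Sigma_h=\Lambda_h^\top\Lambda_h$, where $\Lambda_h$ is its upper triangular Cholesky factor. Put $W_h=X_h\Lambda_h^{-1}$ and $W=(W_1,\dots,W_H)$. The symbols $P_h$, $P_S$ and $P_K$ denote projections onto the columns of $W$ in a group $h$, a set $S$ of groups, and a set $K$ of coordinates.

### 2.2 Validity and success

A *certifying procedure* with failure allowance $\delta$ either abstains or returns a list of regions. On every input $(X,y)$, the probability that it returns a list violating (P) must be at most $\delta$. The guarantee for ARS has this form.

Always abstaining is valid, so we measure success under a sampling law $\mathbb Q$, defined as follows.

- The matrix $W$ has independent standard normal entries, and $p/n\to\kappa\in(0,\infty)$.
- The response is $y=X\beta^0+\xi$, with independent noise $\xi\sim N(0,I_n)$.
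- The set $S_0$ of groups on which $\beta^0$ is nonzero has size at most $k=n^{1/2-c_0}$, for a fixed $c_0\in(0,\frac12]$. Also $\|\beta^0\|_\infty\le\log n$.

Groups outside $S_0$ are *null*. The matrices $\Sigma_h$ may vary with $n$ and approach singularity.

"With high probability" means with probability tending to one. The symbols $c$ and $C$ denote positive constants, and $\operatorname{polylog}$ is a fixed power of $\log n$. Running times count exact arithmetic and eigenvalue computations.

## 3 Certified product approximation

Fix a tuning exponent $\nu>0$ and set

$$L=\lfloor n^{1/2-\nu}\rfloor,\qquad \eta=n^{-\nu/2},\qquad \mu=n^{-1/2}\log n .$$

Models with at most $L$ active groups are compared with a product distribution. Larger models are bounded by an envelope.

### 3.1 The product distribution

A pilot fit is obtained by orthogonal matching pursuit (Tropp, 2004). Start with $K=\varnothing$, and let $r=P_K^\perp y$ and $z=W^\top r/\sqrt n$. While $\|z\|_\infty>\log n$, add a maximizing coordinate to $K$ and update $r$ and $z$. At termination write $P_Ky=\sum_hc_h$, where $c_h$ is the fitted contribution of group $h$.

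Put $\Delta_h=X_h\beta_h-c_h$, and define

$$q_h(\gamma_h,d\beta_h)=Z_h^{-1}\,\omega^{|\gamma_h|}\,e^{\langle r,\Delta_h\rangle-\|\Delta_h\|^2/2}\,N(0,\tau^2I_{\gamma_h})(d\beta_h),$$

where $Z_h$ normalizes. This is a mixture of at most $2^m$ Gaussians. Let $q=\prod_hq_h$ and $J=\sum_{h<h'}\langle\Delta_h,\Delta_{h'}\rangle$. Expanding the likelihood gives

$$s(\gamma)=\widehat Z\;\mathbb E_q\big[e^{-(J-\mathbb E_qJ)};\gamma\big],\qquad \widehat Z=e^{-\|r\|^2/2-\mathbb E_qJ}\prod_hZ_h. \tag{2}$$

The checks use the following quantities, all available in closed form:

$$\bar\Delta_h=\mathbb E_q\Delta_h,\qquad f_h=P_h\sum_{h'\ne h}\bar\Delta_{h'},\qquad V_h=\eta^{-1}\big(\mathbb E_qe^{\eta\|\Delta_h\|^2}-1\big).$$

Finally, let $\pi_h=1$ if $G_h$ meets $K$, and $\pi_h=q_h(\gamma_h\neq\varnothing)$ otherwise.

### 3.2 An envelope for large models

Let the columns of $Q$ be an orthonormal basis of the complement of $\operatorname{span}(y,W_K)$. Put $Y=Q^\top W_{K^c}$, $\mathsf G=Y^\top Y/n$ and $\lambda=\lambda_{\min}(\mathsf G)$. A set of groups used as a subscript selects their columns in $Y$. Define the scores $\psi_h=e^{\|z_h\|^2/2}$.

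*A bound for all sizes.* Let $M=\{h:\log\psi_h>\sqrt{\log n}\}$ and $\rho=(\log n)^{-1/4}$. Set

$$d_h=(1-\rho)\,\|(\mathsf G^{-1})_{MM}\|^{-1}\mathbf 1\{h\in M\}+\rho\lambda .$$

*A sharper bound up to size $n^{3/4}$.* For $L<\ell\le H$, let $t_\ell$ be the least power of two that is at least $n^{2\nu-1/2}\min\{\ell,n^{3/4}\}$. Let $T_\ell=\{h:\psi_h>t_\ell\}$. Project each column of $Y$ outside $T_\ell$ onto the span of the columns in $T_\ell$, and let $g_i$ be its orthonormal coordinates there.

Appendix B defines a polynomial-time computable number $\operatorname{Cyc}(\sigma)$ that bounds $\|\sum_{i\in I}g_ig_i^\top\|$ for every $I$ of size at most $\sigma$. Put $\varrho_\ell=\operatorname{Cyc}(m\ell)/n$, and

$$d_{h\ell}=\begin{cases}(1-\sqrt{\varrho_\ell/\lambda})\,\lambda_{\min}(\mathsf G_{T_\ell T_\ell}),&\ell\le n^{3/4},\ h\in T_\ell,\\ (1-\sqrt{\varrho_\ell/\lambda})\,d_h,&\ell\le n^{3/4},\ h\notin T_\ell,\\ d_h,&\ell>n^{3/4}.\end{cases}$$

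If $T_\ell$ is empty, take $\varrho_\ell=0$. The envelope is

$$U_\ell=e^{-\|r\|^2/2-\ell}\prod_h(1+e\,w_{h\ell}),\qquad w_{h\ell}=\frac{2^m\omega\,\psi_h^{1/d_{h\ell}}}{\{\tau^2\lambda_{\min}(W^\top W)\}^{1/2}}. \tag{3}$$

Set $U_\ell=\infty$ if $\mathsf G$ or $W^\top W$ is singular, or if some $d_{h\ell}\le0$.

### 3.3 The algorithm and its guarantees

> **Algorithm 1.** Compute the pilot fit, $q$, $\widehat Z$, and $U_\ell$ for $\ell>L$. Return $(q,\widehat Z)$. Mark the output *certified* if all four checks hold:
>
> (C1) $\max_{h\ne h'}\|P_hP_{h'}\|\le\mu$;
>
> (C2) $\sum_h(\pi_h+V_h)\le\eta L$;
>
> (C3) $\sum_hV_h\|f_h\|^2\le\eta^2$;
>
> (C4) $\sum_{\ell>L}U_\ell\le\eta\widehat Z$.

The algorithm is deterministic and runs in polynomial time.

**Theorem 1 (Certification below the threshold).** *Assume (i) $0<\nu\le\min\{a/2,c_0/2,1/8\}$; and (ii) $n$ exceeds a constant depending only on $m$ and $\nu$.*

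*(a) For every $(X,y)$, a certified output satisfies*

$$\operatorname{TV}(\Pi,q)\le7\eta,\qquad \big|Z(E)/\widehat Z-q(E)\big|\le7\eta\quad\text{for every set }E\text{ of models}. \tag{4}$$

*(b) For every $\kappa$, the bounds (4) hold with high probability under $\mathbb Q$, whether or not the output is certified.*

*(c) Suppose $\kappa<\kappa_*$, and choose $\nu$ small enough that*

$$2\nu+\big(\tfrac14+2\nu\big)\frac{(2\kappa-1)_+}{1-\kappa}<a. \tag{5}$$

*Then the output is certified with high probability under $\mathbb Q$.*

For $\kappa<1$, a positive $\nu$ satisfying (5) exists exactly when $\kappa<\kappa_*$. Part (a) holds whatever correlation matrices are supplied. They affect only whether the checks pass.

**Corollary 2 (Regional summaries).** *Assume the output is certified and $14\eta<\min\{\epsilon,1-\epsilon\}$. In time polynomial in $n$, $p$ and $\overline C$, one can compute $\overline C$ regions satisfying (P) and an integer $\underline C$ such that*

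$$C^*_{\epsilon+14\eta}\le\underline C\le C^*_\epsilon\le\overline C\le C^*_{\epsilon-14\eta}.$$

## 4 The barrier above the threshold

### 4.1 Hiding posterior mass

Call $f(X,y)$ a *degree-$D$ statistic* if, for each value of $(y,X^\top y)$, it is a polynomial of degree at most $D$ in $X$. Its coefficients may depend arbitrarily on $(y,X^\top y)$. Marginal screening followed by a polynomial computation is therefore included.

**Theorem 3 (Undetectable posterior mass).** *Assume (i) $\kappa>\kappa_*$; (ii) $n\min_h\lambda_{\min}(\Sigma_h)\to\infty$; and (iii) $0<\vartheta<1-(4a+2)(1-\kappa)_+$. There is a law $\mathbb P$ on data sets with the following properties.*

*(a) With high probability, $\Pi(|S|\le\sqrt n)=1-o(1)$ under $\mathbb Q$, whereas $\Pi(|S|\le n^{3/4})\le e^{-n^{3/4}}$ under $\mathbb P$.*

*(b) Uniformly over statistics $f$ of degree at most $n^\vartheta$,*

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le o(1)\,\{\operatorname{Var}_{\mathbb Q}f\}^{1/2}.$$

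The upper limit on $\vartheta$ rises linearly from zero at $\kappa_*$ to one at $\kappa=1$.

*Construction of $\mathbb P$.* Choose $0<\kappa'<\min\{\kappa,1\}$ with $(4a+2)(1-\kappa')<1-\vartheta$, and a small constant $\varsigma>0$. Set

$$\ell_1=\lceil n^{(3+\vartheta)/4}\rceil,\quad \ell_2=\ell_1\lceil\log n\rceil,\quad N=\ell_2\lceil\log n\rceil,\quad B=\lfloor\kappa'n/\ell_1\rfloor,\quad R=B\ell_1 .$$

Draw two independent unit vectors.

- For $u\in\mathbb R^R$, split the coordinates into $\ell_1$ blocks of size $B$. Place $\pm\ell_1^{-1/2}$, with a uniform sign, at one uniform position in each block.
- For $v\in\mathbb R^N$, split the coordinates into $\ell_2$ equal blocks. Let $I$ contain one uniform position from each. Center the indicator $\mathbf 1_I$ and normalize it.

Now draw data from $\mathbb Q$, and let $\mathcal V=\operatorname{span}(\xi,W_{S_0})$. Let $\mathcal F$ be the information in $(\xi,W_{S_0},P_{\mathcal V}W)$. It determines $y$ and $X^\top y$. In this construction, $Y$ denotes the null columns of $W$ projected onto $\mathcal V^\perp$, in orthonormal coordinates. It is standard Gaussian and independent of $\mathcal F$.

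Take the $N$ null groups whose first column has the largest inner product with $\xi$, and let $Y_2$ consist of those columns of $Y$. Let $Y_1$ consist of the first $R$ columns of $Y$ from the other null groups. Define

$$\mathsf C=(Y_1^\top Y_1)^{-1}Y_1^\top Y_2,\qquad \mathsf U=\mathsf C(\mathsf C^\top\mathsf C)^{-1/2}.$$

Draw a uniform orthogonal matrix $O$ subject to $O^\top\mathsf Uv=u$. Let $Y^O$ be $Y$ with $Y_1$ replaced by $Y_1O$. Finally, replace $Y$ by

$$Y^*=\sqrt{1-\varsigma^2}\,Y^O+\varsigma Y', \tag{6}$$

where $Y'$ is an independent standard Gaussian matrix, and leave $\mathcal F$ unchanged. The resulting data have law $\mathbb P$. The rotation makes the regression of $Y_2v$ on the $R$ other columns nearly sparse.

### 4.2 Consequences and scope

Let $\mathcal E_D$ be the infimum of $\mathbb E_{\mathbb Q}f^2$ over degree-$D$ statistics that satisfy $f\ge\Pi(|S|>n^{3/4})$ on every data set. A small value of such an $f$ certifies that large models carry little mass.

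**Corollary 4 (Unconditional threshold for polynomial certificates).** *Assume $\beta^0=0$ and condition (ii) of Theorem 3. If $\kappa<\kappa_*$, then $\mathcal E_D\to0$ for some $D=O(\log^2n)$. If $\kappa>\kappa_*$, then $\mathcal E_D\to1$ for $D\le n^\vartheta$, with $\vartheta$ as in Theorem 3.*

The extension to arbitrary algorithms rests on an unproved assumption, which does not involve regression.

**Planted-vector hypothesis.** *Fix $\vartheta,\kappa',\varsigma\in(0,1)$. No randomized polynomial-time algorithm with polynomial advice distinguishes, with non-vanishing advantage, a standard Gaussian $R\times N$ matrix $\mathsf M$ from one conditioned on*

$$\mathsf Mv=\sqrt{(1-\varsigma^2)R}\;u+\varsigma g .$$

*Here $u$, $v$ and an independent $g\sim N(0,I_R)$ are hidden.*

This is a variant of the conjecture of Mao and Wein (2021), inside their hard regime $N/B\gg\sqrt R$. Our priors on $u$ and $v$ differ from theirs, and we do not derive it from their conjecture. The noise is included because lattice methods solve noiseless versions (Zadik et al., 2022). Appendix A.6 verifies the hypothesis for low-degree tests. That is only evidence, since low-degree predictions can fail (Jia and Vijayaraghavan, 2026).

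**Corollary 5 (All efficient procedures).** *Assume (i) conditions (i) and (ii) of Theorem 3; and (ii) the planted-vector hypothesis.*

*(a) For fixed $\epsilon<1$, every polynomial-time certifying procedure with failure allowance $\delta$ returns a summary with $\mathbb Q$-probability at most $\delta+o(1)$.*

*(b) Every polynomial-time upper bound on $Z$ that is valid on all data sets exceeds $e^{n^{3/4}}Z$ with high probability under $\mathbb Q$.*

A procedure that claims an unchecked list with probability $\delta$ already attains the bound in (a).

**Example 1 (Pure noise).** Take independent predictors, $a=1$ and $\beta^0=0$. By Theorem 1(b) and (A.5) below, the empty model has posterior probability tending to one for every $\kappa$. At $p=0.8n$, Algorithm 1 certifies this. At $p=0.9n$, under the hypothesis, no efficient procedure can reliably certify even one percent of the mass for any list of models.

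## 5 Discussion

The threshold does not depend on the correlations within groups, provided their smallest eigenvalues are much larger than $1/n$. It is set by large models that the data do not support but that a certificate must still exclude.

This suggests a remedy. If the prior is restricted to at most $L$ active groups, check (C4) is unnecessary. Lemma 7 and Appendix A.3 then give certification for every $\kappa$. The certified statement concerns the restricted posterior, and above $\kappa_*$ our barrier applies to verifying that the restriction is harmless.

The results are asymptotic. The envelope uses eigenvalues of $p^2\times p^2$ matrices, so it establishes feasibility and is not yet a practical method. The success guarantee assumes independent groups with supplied within-group correlations. We have not treated $\kappa=\kappa_*$, a fixed inclusion probability, or unknown noise variance. It is also open whether the degree $n^\vartheta$ is matched by a subexponential-time certificate.

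## Appendix A. Proofs of the main results

Appendices A.1 and A.2 are deterministic and prove Theorem 1(a). Appendices A.3 and A.4 prove parts (b) and (c). The rest concern the barrier and the corollaries.

We use standard Gaussian concentration throughout (Vershynin, 2018). In particular, the singular values of an $i\times j$ standard Gaussian matrix with $i\ge j$ lie within $\sqrt j+t$ of $\sqrt i$, except with probability $2e^{-t^2/2}$.

### A.1 Validity of the envelope

For a set $S$ of groups, define

$$\bar s(S)=(2^m\omega)^{|S|}\max\{1,\tau^2\lambda_{\min}(W_S^\top W_S)\}^{-|S|/2}\,e^{-\|P_S^\perp y\|^2/2}.$$

This bounds the total weight of the models with active set $S$. There are at most $2^{m|S|}$ such models. For each, keep one selected column per active group, which cannot increase the determinant in (1). The kept columns equal $W_S$ times a matrix with orthonormal columns, because every $\Sigma_h$ has unit diagonal. This gives the determinant bound.

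**Lemma 6 (Product envelope).** *Assume (i) numbers $d'_h>0$ satisfy $\|P_K^\perp Wx\|^2\ge n\sum_hd'_h\|x_h\|^2$ for every $x$ supported outside $K$ and within $\ell$ groups; and (ii) $\lambda_{\min}(W_S^\top W_S)\ge n\lambda'>0$ whenever $|S|=\ell$. Then*

$$\sum_{|S|=\ell}\bar s(S)\le e^{-\|r\|^2/2-\ell}\prod_h(1+ew_h),\qquad w_h=\frac{2^m\omega\,\psi_h^{1/d_h'}}{(\tau^2n\lambda')^{1/2}}. \tag{A.1}$$

*Proof.* Minimizing over $x$ supported in $S$ and outside $K$,

$$\|P_S^\perp y\|^2\ge\min_x\|r-P_K^\perp Wx/\sqrt n\|^2\ge\|r\|^2-\sum_{h\in S}\|z_h\|^2/d'_h .$$

Hence $\bar s(S)\le e^{-\|r\|^2/2}\prod_{h\in S}w_h$. The sum of these products over $|S|=\ell$ is at most $e^{-\ell}\prod_h(1+ew_h)$. ∎

We check condition (i) for $d'_h=d_{h\ell}$. First, $\|P_K^\perp Wx\|^2\ge n\,x^\top\mathsf Gx$. The Schur complement gives $x^\top\mathsf Gx\ge\|x_M\|^2/\|(\mathsf G^{-1})_{MM}\|$, and also $x^\top\mathsf Gx\ge\lambda\|x\|^2$. A convex combination yields $x^\top\mathsf Gx\ge\sum_hd_h\|x_h\|^2$. This settles $\ell>n^{3/4}$.

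For smaller $\ell$, write $x=x'+x''$, with $x'$ in $T_\ell$ and $x''$ outside it. The projection of $Yx''$ onto the columns in $T_\ell$ has squared norm at most $n\varrho_\ell\|x''\|^2\le(\varrho_\ell/\lambda)\|Yx''\|^2$. Therefore

$$\|Yx\|^2\ge(1-\sqrt{\varrho_\ell/\lambda})\,(\|Yx'\|^2+\|Yx''\|^2),$$

which gives (i). Thus $Z(|S|=\ell)\le U_\ell$ on every data set.

### A.2 Validity of the product approximation

**Lemma 7 (Small models).** *Assume (C1)–(C3). For $n$ large in terms of $m$ and $\nu$,*

$$\sum_\gamma\big|s(\gamma)\mathbf 1\{|S(\gamma)|\le L\}/\widehat Z-q(\gamma)\big|\le6\eta .$$

*Proof.* All probabilities are under $q$. Note that $\mu L\le\eta^2\log n$ and $\mathbb E\|\Delta_h\|^2\le V_h$. Since $\Delta_h$ is nonzero with probability at most $\pi_h$, we have $\sum_h\|\bar\Delta_h\|\le\sum_h\sqrt{\pi_hV_h}\le\eta L$. Consequently $|\mathbb EJ|\le\mu\eta^2L^2\le\eta^3L$.

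Put $\tilde\Delta_h=\Delta_h-\bar\Delta_h$. The inequalities $\log x\le x-1$ and $e^x\le x+e^{x^2}$, followed by convexity, give

$$\log\mathbb Ee^{\langle t,\tilde\Delta_h\rangle}\le\mathbb Ee^{\|t\|^2\|\Delta_h\|^2}-1\le V_h\|t\|^2\qquad(\|t\|^2\le\eta). \tag{A.2}$$

With $F_h=P_h\sum_{h'<h}\tilde\Delta_{h'}$, the centered interaction is a martingale sum,

$$\tilde J=J-\mathbb EJ=\sum_h\langle\tilde\Delta_h,f_h+F_h\rangle .$$

By (C1)–(C3), $\mathbb E\tilde J^2\le\eta^2+(\mu\eta L)^2\le2\eta^2$.

Let $\mathcal G=\{|S|\le L,\ \sum_h\|\Delta_h\|^2\le L\}$. Markov's inequality gives $q(\mathcal G^c)\le\eta$. When $|S|\le L$, at most $2L$ of the $\Delta_h$ are nonzero. So on $\mathcal G$ we have $\|F_h\|\le2\mu L$ and $\|f_h+F_h\|\le3\mu L\le\sqrt\eta/4$.

*Exponential moment on $\mathcal G$.* Let $F_h^*$ equal $f_h+F_h$ when its norm is at most $\sqrt\eta/4$, and zero otherwise. By (A.2) and successive conditioning,

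$$\mathbb E\exp\sum_h\big\{-4\langle\tilde\Delta_h,F_h^*\rangle-16V_h\|F_h^*\|^2\big\}\le1 .$$

Cauchy–Schwarz, (C3) and Jensen's inequality then give

$$\mathbb E[e^{-2\tilde J};\mathcal G]^2\le\mathbb E\big[e^{16\sum_hV_h\|f_h+F_h\|^2};\mathcal G\big]\le e^{32\eta^2}\max_h\mathbb E\big[e^{32L\|F_h\|^2};\mathcal G\big].$$

For a unit vector $w$ in the range of $P_h$ and $0\le x\le\sqrt\eta$, (A.2) and (C1) give $\mathbb Ee^{(x/\mu)\langle w,F_h\rangle}\le e^{x^2L}$. Hence $\langle w,F_h\rangle>x$ has probability at most $e^{-x^2/(2\mu)}$. A union bound over a basis yields

$$q(\|F_h\|>x,\ \mathcal G)\le2m\,e^{-x^2/(2m\mu)}.$$

This holds for all $x\ge0$, since the event is empty for $x>\sqrt\eta$. Integration bounds the maximum above by $1+O(m^2\mu L)$. Thus $\mathbb E[e^{-2\tilde J};\mathcal G]\le2$. Using $|e^{-x}-1|\le|x|(1+e^{-x})$ and Cauchy–Schwarz,

$$\mathbb E[|e^{-\tilde J}-1|;\mathcal G]\le4\eta .$$

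*Small models outside $\mathcal G$.* Here $\sum_h\|\Delta_h\|^2>L$ and $|J|\le\mu L\sum_h\|\Delta_h\|^2\le\frac\eta2\sum_h\|\Delta_h\|^2$. Therefore

$$\mathbb E[e^{-\tilde J};|S|\le L,\mathcal G^c]\le e^{\eta^3L-\eta L/2}\prod_h(1+\eta V_h)\le e^{(\eta^3+\eta^2-\eta/2)L}\le\eta .$$

Adding these two bounds and $q(\mathcal G^c)$, and applying (2), proves the lemma. ∎

*Proof of Theorem 1(a).* Check (C4) and Appendix A.1 give $Z(|S|>L)\le\eta\widehat Z$. With Lemma 7, $\sum_\gamma|s(\gamma)/\widehat Z-q(\gamma)|\le7\eta$. This is the second bound in (4). It also gives $|Z/\widehat Z-1|\le7\eta$, and the first bound follows by the triangle inequality. ∎

### A.3 Accuracy at every aspect ratio

Put $\bar W=W/\sqrt n$ and $\zeta=W^\top\xi/\|\xi\|\sim N(0,I_p)$. The following hold with high probability.

- Each principal submatrix of $\bar W^\top\bar W-I$ of order $j\le n/\log^2n$ has norm at most $C\sqrt{j\log n/n}$. We call this the *isometry bound*. It implies (C1).
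- We have $\|\xi\|/\sqrt n=1+O(\mu)$ and $\max_h\|\zeta_h\|^2\le3\log n$.
- We have $\sum_he^{\|\zeta_h\|^2/2}\le n\operatorname{polylog}$. This is Markov's inequality after truncation at $\|\zeta_h\|^2\le3\log n$.

*The pilot.* Write $X\beta^0=\bar Wb$. Suppose $K$ lies within the groups $S_0$. The entries of $\bar W^\top\bar W-I$ are at most $\mu$, and $k\mu\log n\to0$. Hence the entries of $\bar W_{K^c}^\top P_K^\perp\bar W_{K^c}-I$ are at most $2\mu$, and

$$|z_j-b_j-\zeta_j|\le Ck\mu\,(\|b_{K^c}\|_\infty+\log n)\qquad(j\notin K).$$

If $\|z\|_\infty>\log n$, this forces $\|b_{K^c}\|_\infty\ge\frac12\log n$, and the maximizing coordinate lies in $S_0$. By induction $K$ stays within $S_0$.

At termination $\|b_{K^c}\|_\infty\le2\log n$. The matrix $(\bar W_K^\top\bar W_K)^{-1}$ has absolute row sums at most two, so the fitted coefficients are within $O(\sqrt{\log n})$ of $b_K$. We obtain

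$$\|c_h-X_h\beta^0_h\|\le C\log n,\qquad \big|\|r\|^2-\|\xi\|^2\big|\le k\operatorname{polylog}. \tag{A.3}$$

The second bound uses $\|P_{S_0}^\perp\xi\|\le\|r\|\le\|\xi+\bar W_{K^c}b_{K^c}\|$. For null groups, $\|z_h\|^2=\|\zeta_h\|^2+o(1)$. Thus

$$\sum_{h\notin S_0}\psi_h\le n\operatorname{polylog},\qquad\max_{h\notin S_0}\psi_h\le n^2,\qquad\max_h\log\psi_h\le m\log^2n. \tag{A.4}$$

*Check (C2).* Put $\eta_0=\log^{-3}n$. Convexity gives $V_h\le\eta_0^{-1}(\mathbb E_qe^{\eta_0\|\Delta_h\|^2}-1)$.

For a null group, $c_h=0$ and $Z_h\ge1$. Each nonempty $\gamma_h$ contributes to $Z_h\mathbb E_qe^{\eta_0\|\Delta_h\|^2}$ at most

$$\omega\det\{I+(1-2\eta_0)\tau^2X_{\gamma_h}^\top X_{\gamma_h}\}^{-1/2}\exp\Big\{\frac{\|P_hr\|^2}{2-4\eta_0}\Big\}\le Cn^{-a-1/2}\psi_h .$$

Summing with (A.4),

$$\sum_{h\notin S_0}(\pi_h+V_h+\log Z_h)\le n^{1/2-a}\operatorname{polylog}. \tag{A.5}$$

For any group, restrict the integral defining $Z_h$ to $\gamma_h=G_h$ and $\|\beta_h-\beta_h^0\|\le n^{-1/2}$. This set has prior weight at least $e^{-C\log^2n}$. On it, (A.3) gives $\|\Delta_h\|\le C\log n$, and also $\|P_hr\|\le C\log n$. So $Z_h\ge e^{-C\log^2n}$. Completing the square gives $Z_h\mathbb E_qe^{\|\Delta_h\|^2/4}\le2^me^{\|P_hr\|^2}$.

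It follows that $|\log Z_h|\le C\log^2n$ and, by Jensen's inequality, $V_h\le\log^3n$. Since $2\nu\le\min\{a,c_0\}$, check (C2) holds. Moreover,

$$\log\widehat Z=-\|\xi\|^2/2+o(L). \tag{A.6}$$

*Check (C3).* The vectors $(V_h)$ and $(\|\bar\Delta_h\|)$, divided by $\log^3n$, have entries in $[0,1]$ with sums at most $L$. Each is therefore an average of indicators of sets of at most $L$ groups. By convexity it suffices to bound

$$\sum_{h\in S}\Big\|P_h\sum_{h'\in S'\setminus\{h\}}x_{h'}\Big\|^2,$$

where $|S|,|S'|\le L$ and $x_{h'}$ is a vector of norm at most one in the range of $P_{h'}$. The isometry bound makes this at most $C(L\log n/n)L$. So $\sum_hV_h\|f_h\|^2\le n^{-2\nu}\operatorname{polylog}\le\eta^2$.

*Large models.* For $L<\ell\le n/\log^3n$, the isometry bound permits $d'_h=\lambda'=1-o(1)$ in Lemma 6. By (A.4),

$$\sum_h\log(1+ew_h)\le k\operatorname{polylog}+n^{1/2-a+o(1)}=o(L).$$

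For $\ell>n/\log^3n$, there are only $e^{O(\ell\log\log n)}$ sets $S$ of size $\ell$. A chi-squared union bound gives $\|P_{S\cup S_0}\xi\|^2\le C\ell\log\log n$ for all of them. Their total $\bar s$ is then at most $e^{-\|\xi\|^2/2}n^{-(a-o(1))\ell}$. In both ranges,

$$\sum_{|S|=\ell}\bar s(S)\le e^{-\|\xi\|^2/2-\ell/2}\qquad(\ell>L). \tag{A.7}$$

With (A.6), this gives $Z(|S|>L)\le\eta\widehat Z$. The argument for part (a) now proves Theorem 1(b). ∎

### A.4 Success below the threshold

It remains to show that (C4) holds with high probability when $\kappa<\kappa_*$.

*The reduced design is nearly Gaussian.* Fix a set $K$ within $S_0$ with $\|b_{K^c}\|_\infty\le2\log n$. Condition on $y$, $W_K$ and the projection of $W$ onto their span. This determines whether the pilot returns $K$ and, if so, the vector $z$.

Under this conditioning, the rows of $Y$ are independent and centered Gaussian, with covariance

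$$I-\frac{b_{K^c}b_{K^c}^\top}{n+\|b_{K^c}\|^2}.$$

Their joint relative entropy from standard Gaussian rows is $O(\|b_{K^c}\|^4/n)=O(k^2\log^4n/n)=o(1)$, uniformly in $K$. By Pinsker's inequality, we may treat $Y$ as standard Gaussian and independent of $z$.

*Spectral quantities.* By (A.4), $|M|=o(n)$. The matrix $n\{(\mathsf G^{-1})_{MM}\}^{-1}$ is Wishart, of dimension $o(n)$ and with $(1-\kappa+o(1))n$ degrees of freedom. Hence $d_h=1-\kappa+o(1)$ for $h\in M$. Both $\lambda$ and $\lambda_{\min}(W^\top W)/n$ are bounded away from zero.

Since $t_\ell\ge n^\nu$, we have $T_\ell\subseteq M$, so $\lambda_{\min}(\mathsf G_{T_\ell T_\ell})=1-o(1)$. By (A.4), $T_\ell$ has at most $\bar N=n^{1+\nu/2}/t_\ell$ columns, and $\sqrt n\le\bar N\le n^{1-\nu/2}$.

Given those columns, the $g_i$ are independent standard Gaussian vectors. There are only $O(\log n)$ distinct sets $T_\ell$. Lemma 9(b) and Markov's inequality therefore give, simultaneously for $\ell\le n^{3/4}$,

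$$n\varrho_\ell\le\operatorname{polylog}\cdot\Big\{\bar N+\big(\ell^2n\bar N^2+\ell^{5/2}n\bar N^{3/2}+\ell^4\bar N+\ell^3\bar N^2\big)^{1/4}\Big\}.$$

In this range $\ell\bar N\le n^{3/2-3\nu/2}$. The four inner terms are at most $n^{4-3\nu}$, $n^{4-9\nu/4}$, $n^{15/4}$ and $n^{15/4}$. So $\varrho_\ell\to0$ uniformly.

*Summing the envelope.* We show that $\sum_h\log(1+ew_{h\ell})=o(\ell)$, uniformly over $\ell>L$. There are three kinds of groups.

1. Each group in $S_0$ contributes at most $\operatorname{polylog}$. Their total is $o(L)$.
2. Consider null groups in $T_\ell$. If $\ell\le n^{3/4}$, then $d_{h\ell}=1-o(1)$, and (A.4) bounds their total by $n^{1/2-a+o(1)}=o(L)$. If $\ell>n^{3/4}$, there are at most $n^{3/4-3\nu/2}$ of them, each contributing $O(\log n)$.
3. For a null group outside $T_\ell$,

$$\psi_h^{1/d_{h\ell}}\le n^{o(1)}\psi_h^{1/(1-\kappa)}\le n^{o(1)}\psi_h\,t_\ell^{\kappa/(1-\kappa)} .$$

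This also holds for $h\notin M$, where $\log\psi_h/d_{h\ell}=O(\log^{3/4}n)$.

By (A.4) and $n^{1/2}t_\ell\le2n^{2\nu}\ell$, the third kind contributes at most

$$n^{1/2-a+o(1)}\,t_\ell^{\kappa/(1-\kappa)}\le\ell\,n^{2\nu-a+o(1)}\,t_\ell^{(2\kappa-1)/(1-\kappa)} .$$

Since $1\le t_\ell\le2n^{1/4+2\nu}$, condition (5) makes this $o(\ell)$.

Thus $U_\ell\le e^{-\|r\|^2/2-\ell/2}$ for every $\ell>L$. Equations (A.3) and (A.6) give (C4), proving Theorem 1(c). ∎

### A.5 The planted posterior mass

We use the notation of Section 4.1. The next lemma allows approximate alignment, which the reduction in Appendix A.7 needs.

**Lemma 8 (Planted weight).** *Assume (i) the conditions of Theorem 3; (ii) $v$ is independent of $Y$, and $\|O^\top\mathsf Uv-u\|\le2\varsigma$ with high probability; and (iii) $\varsigma$ is sufficiently small. With high probability, the data built from (6) satisfy*

$$\log Z\ge-\|\xi\|^2/2+\ell_2,\qquad\log Z(|S|\le n^{3/4})\le-\|\xi\|^2/2+Cn^{3/4}\log n .$$

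*Proof.* The matrix $Y_1$ has bounded condition number. Given $Y_1$, the $N=o(n)$ columns of $\mathsf C$ are independent $N(0,(Y_1^\top Y_1)^{-1})$ vectors. Hence $\|\mathsf C^\top\mathsf C-\chi^2I\|=o(1)$, where $\chi^2=\operatorname{tr}(Y_1^\top Y_1)^{-1}$ is bounded above and below. It follows that $\|\mathsf Cv-\chi Ou\|\le2\chi\varsigma+o(1)$.

Let $x$ equal $\mathbf 1_I/\sqrt{\ell_2}$ on the columns of $Y_2$, equal $-\chi u$ on those of $Y_1$, and vanish elsewhere. Note that $\|\mathbf 1_I/\sqrt{\ell_2}-v\|=o(1)$. The squared residual $\|Y_2v-Y_1\mathsf Cv\|^2$ is chi-squared with $(1-\kappa'+o(1))n$ degrees of freedom. Therefore $\|Y^*x\|^2\le(1-\kappa'+C\varsigma)n$.

The null part of $P_{\mathcal V}W$ is, in coordinates, a Gaussian matrix with $O(k)$ rows. A union bound over supports gives $\|P_{\mathcal V}Wx\|^2\le C(k+\ell_2\log n)=o(n)$. For small $\varsigma$, the modified design thus satisfies

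$$\|Wx\|^2\le\alpha n\quad\text{for a constant }\alpha\text{ with}\quad\frac{1-\vartheta}{4\alpha}>a+\tfrac12 .$$

The vector $\zeta=W^\top\xi/\|\xi\|$ is unchanged by the construction. By the choice of $Y_2$, its entries on those columns are at least $\{(1-\vartheta-o(1))\log n/2\}^{1/2}$. The $\ell_1$ other coordinates of $x$ contribute $O(\sqrt{\ell_1\log n})$ to $\langle\zeta,x\rangle$, which is of smaller order. So

$$\langle\xi,Wx\rangle\ge(1-o(1))\,nt_0,\qquad t_0^2=\frac{(1-\vartheta)\,\ell_2\log n}{2n}.$$

Put $\beta^1=\beta^0+(t_0/\alpha)\Lambda^{-1}x$, where $\Lambda$ is block diagonal with blocks $\Lambda_h$. Then

$$\|y-X\beta^1\|^2\le\|\xi\|^2-(1-o(1))\,nt_0^2/\alpha .$$

Condition (ii) of Theorem 3 gives $\|\beta^1\|^2=o(\ell_2\log n)$. Each $\Lambda_h^{-1}$ fixes the first basis vector, so the support $\gamma^1$ of $\beta^1$ has size at most $mk+\ell_2+m\ell_1=(1+o(1))\ell_2$. Since $\|W\|=O(\sqrt n)$, the determinant in (1) is at most $(Cn)^{|\gamma^1|}$. Consequently

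$$\log s(\gamma^1)\ge-\frac{\|\xi\|^2}2+\Big\{\frac{1-\vartheta}{4\alpha}-a-\frac12-o(1)\Big\}\ell_2\log n ,$$

which proves the first claim.

For the second, fix a unit vector $x'$ and condition on $Y^O$. Anderson's inequality, applied to the noise in (6), gives $\Pr(\|Y^*x'\|\le c\sqrt n)\le e^{-n}$ for a small $c$. The unit vectors with at most $mn^{3/4}$ nonzero entries have a net of constant mesh and size $e^{o(n)}$. So $\|Y^*x'\|\ge c\sqrt n/2$ for all of them.

The matrix $W_{S\cup S_0}$ is block triangular with respect to $\mathcal V\oplus\mathcal V^\perp$. Its diagonal blocks are $W_{S_0}$ and a submatrix of $Y^*$, and its norm is $O(\sqrt n)$. Hence its least singular value is of order $\sqrt n$ whenever $|S|\le n^{3/4}$. With $\|\zeta\|_\infty^2\le3\log n$, this gives $\|P_{S\cup S_0}\xi\|^2\le Cn^{3/4}\log n$. Summing (1) over the $e^{O(n^{3/4}\log n)}$ such models completes the proof. ∎

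Lemma 8 proves Theorem 3(a) under $\mathbb P$. Under $\mathbb Q$, it follows from (4), (A.6) and (A.7).

### A.6 Low-degree indistinguishability

Condition on $\mathcal F$, so that $f$ is a polynomial in $Y$ of degree $D\le n^\vartheta$. Averaging over the noise in (6) preserves its mean and cannot increase its degree or variance. We may therefore omit the noise. It suffices to prove the bound conditionally, because the conditional variance averages to at most the total variance.

*Reduction to spherical harmonics.* Fix $v$, and for a unit vector $u$ let $\phi_f(u)=\mathbb Ef(Y^O)$, where $O$ is uniform subject to $O^\top\mathsf Uv=u$. Replacing $Y_1$ by $Y_1O$ replaces $\mathsf U$ by $O^\top\mathsf U$. So $\mathsf Uv$ is uniform on the sphere under $\mathbb Q$, and

$$\phi_f(u)=\mathbb E_{\mathbb Q}[f\mid\mathsf Uv=u].$$

The map $f\mapsto\phi_f$ commutes with rotations. Its image on polynomials of degree at most $D$ is a finite-dimensional invariant space, and hence a sum of spaces $\mathcal H_j$ of spherical harmonics. Under rotation through an angle in a fixed plane, $f$ is a trigonometric polynomial of degree at most $D$ in that angle. The same then holds for $\phi_f$. Since $\mathcal H_j$ contains $\operatorname{Re}(u_1+iu_2)^j$, only $j\le D$ occurs.

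Let $\varphi_j\in\mathcal H_j$ represent the functional $h\mapsto\mathbb E_uh(u)$, with $u$ drawn from its prior and the sphere carrying the uniform probability measure. Then

$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\sum_{j=1}^D\mathbb E_{\mathbb Q}[f\,\mathcal L_j],\qquad\mathcal L_j=\mathbb E_v\,\varphi_j(\mathsf Uv).$$

Each $\mathcal L_j$ has mean zero. The pair $(\mathsf Uv,\mathsf Uv')$ has a rotation-invariant law and inner product $\langle v,v'\rangle$. The Funk–Hecke formula gives

$$\mathbb E_{\mathbb Q}\mathcal L_j^2=\|\varphi_j\|^2\,\mathbb E\,\mathsf P_j(\langle v,v'\rangle). \tag{A.8}$$

Here $v'$ is an independent copy of $v$, and $\mathsf P_j$ is the Gegenbauer polynomial for dimension $R$ with $\mathsf P_j(1)=1$.

*The overlap.* The inner product $\langle v,v'\rangle$ is an average of $\ell_2$ independent centered variables in $[-1,1]$. Laplace's formula reads $\mathsf P_j(t)=\mathbb E(t+i\sqrt{1-t^2}\,w)^j$, where $w$ is a coordinate of a uniform unit vector in $\mathbb R^{R-1}$. Subgaussian moment bounds give

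$$\mathbb E|\langle v,v'\rangle|^j+\mathbb E|\mathsf P_j(\langle v,v'\rangle)|\le(Cj/\ell_2)^{j/2}. \tag{A.9}$$

*The harmonic norm.* Let $H_\alpha$ be the orthonormal Hermite polynomials, and put $a_j=\sum_{|\alpha|=j}\{\mathbb EH_\alpha(\sqrt R\,u)\}^2$. A homogeneous harmonic polynomial $h$ of degree $j$ is a combination of the $H_\alpha$ with $|\alpha|=j$, because $(\nabla^2-x\cdot\nabla)h=-jh$. If $h$ has unit norm on the sphere, its squared Gaussian norm is $R(R+2)\cdots(R+2j-2)\le(3R)^j$. Cauchy–Schwarz then gives $\|\varphi_j\|^2\le3^ja_j$.

The blocks of $\sqrt R\,u$ are independent, and each is a uniform signed basis vector of length $\sqrt B$. Mehler's formula gives $\sum_ja_jt^j=\Phi(t)^{\ell_1}$, where

$$\Phi(t)=(1-t^2)^{-B/2}\,e^{-Bt^2/(1-t^2)}\Big\{1+\frac1B\Big(\cosh\frac{Bt}{1-t^2}-1\Big)\Big\}.$$

For $0\le t\le1/B$,

$$\log\Phi(t)\le\frac{Bt^2}{2(1-t^2)}-\frac{Bt^2}{1-t^2}+\frac{Bt^2}{2(1-t^2)^2}+CB^3t^4\le CB^3t^4 .$$

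Take $t^4=j/(\ell_1B^3)$. This is allowed because $j\le n^\vartheta\le\ell_1/B$. We obtain

$$a_j\le(C\ell_1B^3/j)^{j/4}. \tag{A.10}$$

Finally, $\ell_1B^3/\ell_2^2\le n^{-\vartheta}/\log^2n$. Equations (A.8)–(A.10) give

$$\mathbb E_{\mathbb Q}\mathcal L_j^2\le\big(Cj\,\ell_1B^3/\ell_2^2\big)^{j/4}\le(C/\log^2n)^{j/4}.$$

The square roots sum to $o(1)$ over $1\le j\le D$. Cauchy–Schwarz proves Theorem 3(b). ∎

The same estimates support the planted-vector hypothesis. In that problem, the degree-$j$ part of the likelihood ratio has squared norm $(1-\varsigma^2)^ja_j\,\mathbb E\langle v,v'\rangle^j$. By (A.9) and (A.10), these sum to $o(1)$ over $1\le j\le n^\vartheta$.

### A.7 Proofs of the corollaries

*Proof of Corollary 2.* List regions in decreasing $q$-probability. Since $q$ is a product, each new region comes from an earlier one by demoting the category of one group. A priority queue therefore produces the list in polynomial time per region.

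Let $\underline C$ and $\overline C$ be the lengths at which the accumulated probability first reaches $1-\epsilon-7\eta$ and $1-\epsilon+7\eta$. Each prefix maximizes $q$-probability among unions of its size. Every union has $\Pi$- and $q$-probabilities within $7\eta$ of each other. These two facts give (P) and the four inequalities. ∎

*Proof of Corollary 4.* Suppose $\kappa>\kappa_*$. An admissible $f$ is nonnegative, so Theorem 3(a) gives $\mathbb E_{\mathbb P}f\ge1-o(1)$. Part (b) gives $\mathbb E_{\mathbb P}f\le(1+o(1))(\mathbb E_{\mathbb Q}f^2)^{1/2}$. The choice $f=1$ shows that $\mathcal E_D\le1$.

Suppose $\kappa<\kappa_*$, and use Section 3.2 with $K=\varnothing$. Then $\mathsf G$ is a degree-two statistic, and $Y$ is standard Gaussian given $(y,z)$. Fix $\rho_0>0$ with $\kappa+2\rho_0<\kappa_*$, and put $\lambda'=\rho_0(1-\sqrt\kappa)^2/4$. Let $\mathsf D$ be diagonal, with entries

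$$d'_h=(1-\rho_0)(1-\kappa-\rho_0)\mathbf 1\{h\in M\}+\lambda'$$

on group $h$. On the event (A.4), which depends only on $(y,z)$, define

$$f=e^{-\sqrt n}+\operatorname{tr}\{I-(\mathsf G-\mathsf D)/5\}^{2\lceil\log^2n\rceil}.$$

Elsewhere set $f=1$.

If $\mathsf G-\mathsf D$ has a negative eigenvalue, then $f\ge1$. Otherwise Lemma 6 applies with these $d'_h$ and $\lambda'$. The summation in Appendix A.4, with $\kappa+2\rho_0$ in place of $\kappa$, bounds $Z(|S|=\ell)$ by $e^{-\|y\|^2/2-\ell/2}$ for $\ell>n^{3/4}$. Since $Z\ge s(\varnothing)=e^{-\|y\|^2/2}$, the statistic $f$ is admissible.

On (A.4), the Wishart bounds in Appendix A.4 give $\lambda'I\preceq\mathsf G-\mathsf D\preceq5I$, except with conditional probability $e^{-cn}$. When this holds, $f\le e^{-c\log^2n}$. Also $\mathbb E_{\mathbb Q}f^4\le e^{\operatorname{polylog}}$. Cauchy–Schwarz on the exceptional event gives $\mathbb E_{\mathbb Q}f^2\to0$. ∎

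*Proof of Corollary 5.* Given a matrix $\mathsf M$, draw data from $\mathbb Q$, with $\beta^0$ and the $\Sigma_h$ as advice. Choose $O$ uniformly subject to

$$O^\top\mathsf U=\mathsf M(\mathsf M^\top\mathsf M)^{-1/2},$$

and apply (6).

If $\mathsf M$ is standard Gaussian, its polar factor is uniform. Then $O$ is uniform and independent of the data, and the output has law $\mathbb Q$. If $\mathsf M$ is planted, then $\|\mathsf M^\top\mathsf M/R-I\|=o(1)$, so $\|O^\top\mathsf Uv-u\|\le2\varsigma$ with high probability. Lemma 8 applies.

For (a), run the procedure on the output. Accept if it returns a list in which every region with more than $n^{3/4}$ active groups has $\bar s(S)\le e^{-\|\xi\|^2/2}$. This test takes polynomial time, because the reduction knows $\xi$.

Under $\mathbb Q$, (A.7) shows that the condition on $\bar s$ holds automatically with high probability. In the planted case, Lemma 8 shows that an accepted list, having polynomial length, has posterior mass $o(1)$. It violates (P), so acceptance has probability at most $\delta+o(1)$. The hypothesis transfers this bound to $\mathbb Q$.

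For (b), a valid upper bound is at least $e^{-\|\xi\|^2/2+\ell_2}$ with high probability in the planted case. By the hypothesis, the same holds under $\mathbb Q$. There, (4) and (A.6) give $Z\le e^{-\|\xi\|^2/2+L}$. Since $\ell_2-L>n^{3/4}$, the claim follows. ∎

## Appendix B. A four-cycle certificate

Take at most $n$ vectors $g_i\in\mathbb R^N$, and put $\mathsf B_i=g_ig_i^\top-I$. For $j=3,4$, let $\mathsf T_j$ have entry $\operatorname{tr}(\mathsf B_{i_1}\cdots\mathsf B_{i_j})$ when the indices are distinct, and zero otherwise. Its rows are indexed by $(i_1,i_3)$, and its columns by $i_2$ or by $(i_2,i_4)$. Define

$$g_*=\max\Big\{N,\ \max_i\|g_i\|^2,\ \max_{i\ne i'}\langle g_i,g_{i'}\rangle^2\Big\},$$

$$\operatorname{Cyc}(\sigma)=g_*+\big(\sigma^2\|\mathsf T_4\|+4\sigma^{5/2}\|\mathsf T_3\|+17\sigma^4g_*+2\sigma^3g_*^2\big)^{1/4}.$$

**Lemma 9 (Sparse singular values).**

*(a) For arbitrary vectors and $|I|\le\sigma$, we have $\|\sum_{i\in I}g_ig_i^\top\|\le\operatorname{Cyc}(\sigma)$.*

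*(b) Suppose the $g_i$ are independent standard Gaussian vectors and $\max\{N,\sqrt n\}\le\bar N\le n$. Then $\mathbb E\|\mathsf T_j\|\le n\bar N^{j/2}\operatorname{polylog}$. Also $g_*\le\bar N\log^2n$ with probability $1-O(1/n)$.*

*Proof.* (a) Let $\mathsf A$ be the Gram matrix of $(g_i)_{i\in I}$ with its diagonal set to zero. The norm in question is at most $g_*+(\operatorname{tr}\mathsf A^4)^{1/4}$.

Closed walks with $i_1=i_3$ or $i_2=i_4$ contribute at most $2\sigma^3g_*^2$ to the trace. A walk with distinct indices contributes $\operatorname{tr}\prod_{t=1}^4(\mathsf B_{i_t}+I)$. Expand this product and sum over the indices.

- Terms with four factors $\mathsf B$ give a bilinear form in $\mathsf T_4$, at most $\sigma^2\|\mathsf T_4\|$.
- Terms with three factors give at most $4\sigma\cdot\sigma^{3/2}\|\mathsf T_3\|$.
- For the rest, $|\operatorname{tr}\mathsf B_i\mathsf B_{i'}|\le2g_*$, $|\operatorname{tr}\mathsf B_i|\le g_*$ and $N\le g_*$. They give at most $(12+4+1)\sigma^4g_*$.

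(b) The bound on $g_*$ is a union bound. For the matrices, take $2j$ independent copies $g^{(1)},\dots,g^{(2j)}$ of the Gaussian array, and realize $g$ as $(2j)^{-1/2}\sum_tg^{(t)}$. For $t\ne t'$,

$$\mathbb E\big[g_i^{(t)}g_i^{(t')\top}\mid g\big]=\mathsf B_i/(2j),$$

and distinct indices $i$ are conditionally independent. Let $\mathsf T_j'$ be $\mathsf T_j$ with $\mathsf B_{i_t}$ replaced by $g_{i_t}^{(2t-1)}g_{i_t}^{(2t)\top}$. Jensen's inequality gives $\mathbb E\|\mathsf T_j\|\le(2j)^j\,\mathbb E\|\mathsf T'_j\|$.

We use the iterated noncommutative Khintchine inequality (Bandeira, Lucca, Nizić-Nikolac and van Handel, 2025, Theorem 2.4). It concerns a matrix that is multilinear in $d$ independent standard Gaussian arrays, with all dimensions polynomial in $n$. Its expected norm is at most $C_d(\log n)^{d/2}$ times the largest norm of a flattening of its coefficient tensor. A flattening appends the index of each Gaussian array either to the row index or to the column index.

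The coefficients of $\mathsf T_j'$ are zero or one. Dropping the distinctness restriction can therefore only increase the norms of its flattenings. The summation indices now form a cycle of length $2j$. It alternates between $j$ vector indices, each with at most $n$ values, and $j$ coordinate indices, each with $N$ values. Each edge is one Gaussian array, assigned to the rows or to the columns.

Call an index *free* if it appears on only one side. After zero rows and columns are deleted, a flattening is a tensor product of identity matrices and one all-ones vector for each free index. Its squared norm is the product of the ranges of the free indices.

If $i_1$ or $i_3$ is free, both its edges go to the rows. If $i_2$ or $i_4$ is free, both its edges go to the columns. So a coordinate index between a free row index and a free column index is not free. With $x$ free vector indices, this excludes at least $2(x-2)_+$ coordinate indices. Since $\bar N^2\ge n$, the squared norm is at most

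$$n^x\bar N^{\,j-2(x-2)_+}\le n^2\bar N^j .$$

This proves (b). ∎
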